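# A plateau in the level spacing distribution of the generalized Rosenzweig-Porter ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, to leading exponential order, the probability of anomalous level spacings in the non-ergodic extended phase of the Rosenzweig-Porter model. The results are proved at the band centre, for real ($\beta=1$) or complex ($\beta=2$) Gaussian hopping and independent on-site energies with a regular even density. Let $g$ be the width of a mini-band in units of the mean level spacing. The probability that the spacing containing a given energy exceeds $s$ mean spacings follows Dyson's Gaussian law for $1\ll s\ll\sqrt g$. At $s\approx1.71\sqrt{g/\beta}$ its exponent has a corner and stops growing: the probability stays at $e^{-g(1+o(1))}$ as long as $s\ll g$. The decay resumes at $s\sim g$, and both crossovers are expressed through Bessel functions. We also obtain both tails of the $n$-th neighbour spacing for $\sqrt g\ll n\ll g$. Close to the localization transition, where $g\simeq\alpha\ln N$, the largest spacing near the band centre is of order $\ln N$ for $\alpha<1$ and at most of order $\sqrt{\ln N}$ for $\alpha>1$.

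## 1 Introduction

The generalized Rosenzweig-Porter (GRP) ensemble [1,2] is the standard example of a random Hamiltonian with a non-ergodic extended (NEE) phase, whose existence was proved in Ref. [3]. In this phase an eigenstate spreads over the sites whose bare energies lie in a *mini-band* of width $\Gamma$, much larger than the mean level spacing $\delta$. The level statistics is Wigner-Dyson on the scale $\delta$ [4] and Poisson-like on scales beyond $\Gamma$. Two-level correlations and Gaussian fluctuations between these scales are well understood [5–7].

Much less is known about rare fluctuations. In their study of the survival probability, De Tomasi, Amini, Bera, Khaymovich and Kravtsov [8] computed numerically the distribution $P(s,n)$ of the distance $s\delta$ from a level to its $n$-th neighbour. They found it strongly asymmetric, with a quasi-Poisson tail at $s>n$ and super-Poisson behaviour at $s<n$, and linked the latter to mini-bands (see also [9]).

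We ask what these tails are at large matrix size. In particular, how does the Wigner-Dyson tail $e^{-\beta\pi^2s^2/16}$ [10,11] of a single spacing turn into the Poisson tail $e^{-s}$? One might expect the quadratic exponent simply to bend into a linear one. We show that the two are separated by a parametrically wide range in which the leading exponent does not depend on $s$.

We consider the $N\times N$ matrix
$$H=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N)+\sigma W .$$
Here $W$ is a GOE ($\beta=1$) or GUE ($\beta=2$) matrix with $\mathbb E|W_{jk}|^2=1$ for $j\ne k$ and $\mathbb EW_{jj}^2=2/\beta$. The $\varepsilon_j$ are independent of $W$ and of each other. Their common density $p$ is bounded, even and Lipschitz near $0$, with $\rho_0=p(0)>0$. Gaussian and box distributions are included. Put
$$\delta=\frac1{\rho_0N},\qquad \Gamma=\frac{\pi\sigma^2}{\delta},\qquad g=\frac\Gamma\delta .$$
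Throughout the paper $N\to\infty$ with
$$g\to\infty,\qquad g/N\to0, \tag{1}$$
and $a\ll b$ means $a/b\to0$. For $\sigma^2=\lambda^2N^{-\gamma}$ one has $g=\pi\lambda^2\rho_0^2N^{2-\gamma}$, so (1) covers the whole NEE phase $1<\gamma<2$.

Let $E=E(N)\to0$ be a deterministic observation energy, and let $E_k\le E<E_{k+1}$ be the eigenvalues adjacent to it. We study
$$s_n=\frac{E_{k+n}-E_k}{\delta},\qquad Q(s)=\mathbb P(s_1\ge s),$$
with $s_n=\infty$ if one of the two levels does not exist. The law of $s_n$ is the fixed-energy version of $P(s,n)$.

The answer involves three functions. Two are given parametrically by modified Bessel functions:
$$\rho=e^{-t}I_0(t),\qquad J(\rho)=2\pi t\,e^{-2t}I_0(t)I_1(t)\qquad(t\in\mathbb R), \tag{2}$$
$$y=\tfrac2\pi e^{t}\,[K_1(t)-K_0(t)],\qquad \Psi(y)=\tfrac2\pi\, t\,e^{2t}K_1(t)^2\qquad(t>0). \tag{3}$$
We set $J(0)=1$ by continuity. The third function is
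$$\Phi(X)=\min_{0\le\rho\le1}\Big[J(\rho)+\frac{\beta\pi^2}{16}X\rho^2\Big]. \tag{4}$$

Under the above assumptions our results are the following.

* **Theorem 1.** *(a) If $1\ll s\ll g$, then $-\ln Q(s)=(1+o(1))\,g\,\Phi(s^2/g)$. (b) If $s/g\to y\in(0,\infty)$, then $-\ln Q(s)=(1+o(1))\,g\,\Psi(y)$.*

  Here $\Phi(X)\simeq\beta\pi^2X/16$ at small $X$, and $\Psi(y)\simeq y$ at large $y$. The function $\Phi$ reaches the value $1$, with a corner, at a finite point $X_c\approx2.93/\beta$, and is constant afterwards. Hence
$$Q(s)=\exp\Big[-(1+o(1))\frac\Gamma\delta\Big]\qquad\text{for }\sqrt{X_c\,g}\le s\ll g . \tag{5}$$

* **Theorem 2.** *Let $\sqrt g\ll n\ll g$. Then $\mathbb P(s_n\ge\nu n)$ for fixed $\nu>1$, and $\mathbb P(s_n\le\nu n)$ for fixed $0<\nu<1$, are equal to $\exp[-g(J(1/\nu)+o(1))]$.*

  The rate $J(1/\nu)$ stays below $1$ in the right tail and is unbounded in the left tail.

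* **Corollary 3.** *Let $g/\ln N\to\alpha\in(0,\infty)$, and let $M$ be the largest value of $s_1$ over $|E|\le1/\ln N$. If $\alpha<1$, then $M/g\to\Psi^{-1}(1/\alpha)>0$ in probability. If $\alpha>1$, then $M\le\sqrt{X_cg}$ with probability tending to one.*

There are two ways to open a gap. One can push levels apart against their repulsion, at a cost proportional to $\rho^2s^2$, where $\rho$ is the local level density. One can also lower $\rho$ by thinning the bare levels of the surrounding mini-band, at the cost $gJ(\rho)$. The plateau appears because $\rho$ can be made to vanish at the finite cost $gJ(0)=g$.

The closest earlier work is that of Delapalme, Cugliandolo, Hartmann, Tarzia and Venturelli [12], which extends Ref. [7]. It obtains the counting statistics and its large-deviation function for windows of width of order $\Gamma$ by the replica method, and tests them by rare-event sampling. Theorem 1(b) is a rigorous statement on that scale. Theorems 1(a) and 2 concern much shorter distances, and the onset of the plateau comes from the competition with level repulsion. Local universality [4] and the large-gap asymptotics of Ref. [11] apply when $N\to\infty$ is taken before $s\to\infty$, so they do not see this competition.

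The proofs use Biane's description of free convolution [13], the random characteristics of von Soosten and Warzel [3], and changes of variables in the spirit of Johansson [14]. The additional ingredient is a monotonicity argument (Section 6), which controls the force on individual levels even on exponentially rare events.

## 2 The rate functions

Let $f:\mathbb R\to(-\infty,\infty]$ be bounded below and $O(u^{-2})$ at infinity, and put $Z[f]=\int(1-e^{-f(u)})\,du$. We need two families of such functions:
$$f_{\rho,\theta}(u)=\frac\theta{u^2+\rho^2},\qquad \tilde f_{b,\theta}(u)=\begin{cases}\theta/(u^2-b^2),&|u|>b,\\ \infty,&|u|\le b.\end{cases}$$
We claim that, for $\rho,y>0$,
$$J(\rho)=\max_{\theta\in\mathbb R}\big\{Z[f_{\rho,\theta}]-\pi\theta\big\},\qquad \Psi(y)=\min_{b>y/2}\ \max_{\theta>0}\Big\{Z[\tilde f_{b,\theta}]-\pi\theta\Big(1-\frac y{2b}\Big)\Big\}. \tag{6}$$
Both expressions in braces are strictly concave in $\theta$. They are stationary when, respectively,
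$$\frac1\pi\int\frac{e^{-f_{\rho,\theta}}}{u^2+\rho^2}\,du=1,\qquad \frac1\pi\int_{|u|>b}\frac{e^{-\tilde f_{b,\theta}}}{u^2-b^2}\,du=1-\frac y{2b}. \tag{7}$$

For the first family set $u=\rho\tan\varphi$ and $t=\theta/2\rho^2$. Then $\partial_\theta Z=\pi e^{-t}I_0(t)/\rho$, and so $Z=2\pi\rho te^{-t}(I_0+I_1)$. The function $e^{-t}I_0(t)$ decreases from $\infty$ to $0$. Hence (7) has a unique solution, which gives (2). The optimal $\theta$ has the sign of $1-\rho$. Differentiating (6) in $\rho$ then shows that $J$ decreases on $(0,1]$ to $J(1)=0$ and increases on $[1,\infty)$. The Bessel asymptotics give $J(\infty)=\infty$ and $J(\rho)=1-\frac\pi2\rho^2+O(\rho^4)$.

It follows that $\Phi(X)\simeq\beta\pi^2X/16$ as $X\to0$. Also, $\Phi(X)=1$ exactly when
$$X\ge X_c=\frac{16}{\beta\pi^2}\sup_{0<\rho\le1}\frac{1-J(\rho)}{\rho^2}.$$
The quotient tends to $\pi/2$ as $\rho\to0$ and exceeds $1.8$ at $t=1$. The supremum is therefore finite and attained at some $\rho_c>0$. Inserting $\rho_c$ in (4) gives $\Phi(X)\le1-\beta\pi^2\rho_c^2(X_c-X)/16$, so $\Phi$ has a corner at $X_c$. Numerically, $\rho_c\approx0.43$ and $X_c\approx2.93/\beta$.

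For the second family set $u=b\coth\varphi$ and $t=\theta/2b^2$. Then $\partial_\theta Z=e^tK_0(t)/b$, and the expression in braces equals
$$2bt\,\big[e^t(K_0+K_1)-\pi b+\pi y/2\big].$$
Its maximum over $t$ diverges as $b\downarrow y/2$ and as $b\to\infty$, so the minimum over $b$ is a critical point. There $\pi b=e^tK_1$ and $\pi y/2=e^t(K_1-K_0)$. The last function equals $\int_0^\infty e^{-t(\cosh\varphi-1)}(\cosh\varphi-1)\,d\varphi$ and decreases from $\infty$ to $0$. The critical point is thus unique, and (3) follows. Moreover $\Psi'=\pi bt>0$, $\Psi(0+)=1$, and $\Psi(y)/y\to1$ as $y\to\infty$.

## 3 Local density in terms of the bare levels

From now on energies are measured from $E$ in units of $\delta$. The bare levels are $v_j=(\varepsilon_j-E)/\delta$, and $V=\operatorname{diag}(v_j)$. The exact levels $x_i$ are the eigenvalues of $V+\sqrt T\,W$, where $T=g/\pi$. We write $\mathbb P_V$ for probability conditional on $V$. Constants $c,C>0$ may depend on fixed auxiliary parameters, but not on $N$. Define
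$$m_0(w)=\sum_j\frac1{v_j-w},\qquad S(w)=\sum_j\frac1{|v_j-w|^2},\qquad \Theta(w)=w-Tm_0(w),$$
so that
$$\operatorname{Im}\Theta(w)=(1-TS(w))\operatorname{Im}w . \tag{8}$$

The rational function $\Theta$ has $N+1$ zeros, including one between any two neighbouring $v_j$. So at most one zero lies in the upper half-plane. If it exists we call it $w_*$, and then $TS(w_*)=1$. Otherwise all zeros are real. They cannot all be downward crossings, since there would then be only $N-1$ of them. In that case we choose a real zero $w_*$ with $\Theta'(w_*)=1-TS(w_*)\ge0$. Put
$$m_*=w_*/T,\qquad \rho=\operatorname{Im}w_*/g=\operatorname{Im}m_*/\pi .$$
The random number $\rho$ is the level density at the origin predicted by free convolution [13].

### Rare configurations of bare levels

The points $v_j/g$ have intensity $g\,p(E+\Gamma u)/\rho_0$, and $\Gamma\to0$. For $f$ as in Section 2, independence and dominated convergence give
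$$\mathbb E\,e^{-\sum_jf(v_j/g)}=e^{-g(Z[f]+o(1))}. \tag{9}$$
The assumptions on $p$ also give $\mathbb E\,m_0(g\zeta)\to i\pi$ for $\operatorname{Im}\zeta>0$.

Now let $f$ be even, and tilt the law of $V$ by $e^{-\sum f(v_j/g)}$. The $v_j$ remain independent. Computing the means, and noting that the variances are $O(1/g)$, we get in tilted probability
$$\frac1g\sum_jf(v_j/g)\to\int fe^{-f},\qquad \frac{\Theta(g\zeta)}g\to\vartheta(\zeta)=\zeta\Big(1-\frac1\pi\int\frac{e^{-f(u)}\,du}{u^2-\zeta^2}\Big). \tag{10}$$
By Cauchy's formula the second limit holds locally uniformly, with derivatives, off the support of $e^{-f}$. Undoing the tilt, an event whose tilted probability tends to one has probability at least
$$\exp\Big[-g\Big(Z[f]-\int fe^{-f}+o(1)\Big)\Big]. \tag{11}$$
For the optimizers in (6), Eq. (7) shows that this rate is $J(\rho)$ or $\Psi(y)$.

Fix $L\ge100$ and let $\mathcal A=\{|m_0(iLg)|\le4\}$. The summands of $m_0(iLg)$ are bounded by $1/(Lg)$, and their total variance is $O(1/(Lg))$. Bernstein's inequality gives $\mathbb P(\mathcal A^c)\le4e^{-cLg}$ for large $N$, with $c$ independent of $L$. In each argument below we take $L$ so large that $\mathcal A^c$ is negligible.

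**Lemma 4.** *Let $V\in\mathcal A$ and $\operatorname{Im}w\ge0$.*

*(i) If $|\Theta(w)|\le g$ and $TS(w)\le2$, then $|w|\le Lg/2$. In particular $|m_*|\le C$.*

*(ii) Fix $r>0$ and let $\epsilon$ be small enough. Suppose that $|\Theta(w)|\le2\epsilon g$. If $\operatorname{Im}w\ge rg$, or if $TS(w)\le1$ and $\rho\ge r$, then $|w-w_*|\le C\epsilon g$.*

*Proof.* We have $TS(iLg)\le4/(\pi L)$. By Cauchy–Schwarz, $T|m_0(w)-m_0(iLg)|\le(|w|+Lg)/6$. Hence $|w|\le g+4T+(|w|+Lg)/6$, which gives (i).

For (ii) put $a_j=1/(v_j-w)$ and $b_j=1/(v_j-w_*)$. Then $\Theta(w)=(w-w_*)(1-T\sum a_jb_j)$, and
$$\operatorname{Re}\Big(1-T\sum a_jb_j\Big)=1-\frac{TS(w)+TS(w_*)}2+\frac T2|w-\bar w_*|^2\sum|a_j|^2|b_j|^2 .$$
In both cases $TS(w)\le1+2\epsilon/r$, by (8). Moreover, one of the points $w,w_*$ has imaginary part at least $rg$ and $TS\ge1-2\epsilon/r$. By (i), the levels with $|v_j|>Lg$ contribute at most $8TS(iLg)<1/4$ to this $TS$. All other levels are within $2Lg$ of both points, so $T\sum|a_j|^2|b_j|^2\ge\frac12(2Lg)^{-2}$. The real part is therefore at least $r^2/(16L^2)-\epsilon/r$, and (ii) follows. ∎

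**Lemma 5.** *The probabilities $\mathbb P(\rho\le a)$ for $0<a<1$, and $\mathbb P(\rho\ge a)$ for $a>1$, are at most $e^{-g(J(a)+o(1))}$. For all $a,\tau>0$, one has $\mathbb P(|\rho-a|<\tau)\ge e^{-g(J(a)+o(1))}$.*

*Proof.* The function $S$ decreases with $\operatorname{Im}w$, so $\rho\le a$ implies $TS(\operatorname{Re}w_*+iag)\le1$. On $\mathcal A$ it follows that $TS(g(u_0+ia))\le1+\tau$ for some $u_0$ in a finite grid independent of $N$. Now
$$\sum_jf_{a,\theta}(v_j/g-u_0)=\pi g\theta\,TS(g(u_0+ia)).$$
Markov's inequality and (9), with the optimal $\theta>0$, bound each of these events by $e^{-g(J(a)-\pi\theta\tau+o(1))}$. Let $\tau\to0$. The case $\rho\ge a>1$ is the same with $\theta<0$, because then $TS(w_*)=1$.

For the lower bound, tilt by the optimal $f_{a,\theta}$. By (7), $\vartheta(ia)=0$. By (10) and Hurwitz's theorem, $\Theta$ has a zero within $\tau g$ of $iag$ with tilted probability tending to one. For $\tau<a$ this zero is $w_*$, and (11) applies. ∎

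## 4 Level dynamics and the local law

We realize $x_i=x_i(T)$ by Dyson Brownian motion,
$$dx_i=\sqrt{2/\beta}\,dB_i+\sum_{j\ne i}\frac{dt}{x_i-x_j},\qquad x_i(0)=v_i .$$
Let $m_t(z)=\sum_i(x_i(t)-z)^{-1}$ and $m=m_T$. A *characteristic* is a solution of $\dot z_t=-m_t(z_t)$. By Itô's formula, the sums $A_k=\sum_i(x_i(t)-z_t)^{-k}$ obey
$$dA_k=\Big[\frac k2\sum_{l=2}^kA_lA_{k+2-l}+\frac{k(k+1)}2\Big(\frac2\beta-1\Big)A_{k+2}\Big]dt-k\sqrt{\frac2\beta}\sum_i\frac{dB_i}{(x_i-z_t)^{k+1}} . \tag{12}$$
For $\operatorname{Im}z>0$, let $\omega(z)$ be the starting point of the characteristic that ends at $z_T=z$. It exists and is continuous in $z$, since $\operatorname{Im}z_t$ grows backwards in time.

The next lemma follows Section 2 of Ref. [3]. We give the proof because we need bounds that do not involve $N$ and that hold for atypical $V$.

**Lemma 6.** *Let $V\in\mathcal A$, $1\le\eta\le g$ and $0<\epsilon\le1$. With $\mathbb P_V$-probability at least $1-g^Ce^{-c\epsilon^2\eta^2}$, one has $|m(iLg)|\le C$ and*
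$$|m(z)-m_0(\omega(z))|\le\epsilon,\qquad|\Theta(\omega(z))-z|\le\epsilon T \tag{13}$$
*for all $z$ with $|z|\le Lg$ and $\operatorname{Im}z\ge\eta$.*

*Proof.* We may assume $\epsilon\eta\ge100$, since otherwise the claim is empty. Start a characteristic at a fixed point $w$, and stop it when $\eta_t=\operatorname{Im}z_t$ reaches $\eta/2$. Since $-\dot\eta_t=\eta_t\sum|x_i-z_t|^{-2}$, the total drift of $A_1$ in (12) is at most $2/\eta$, and its quadratic variation is at most $4/\eta^2$. Call $w$ *good* if $|m_t(z_t)-m_0(w)|\le\epsilon/2$ until the stopping time. Then $w$ is good except with probability $Ce^{-c\epsilon^2\eta^2}$.

For two characteristics started at $w$ and $w'$,
$$\Big|\frac d{dt}\ln|z_t-z_t'|\Big|\le\sum_i\frac1{|x_i-z_t||x_i-z_t'|}\le-\frac12\frac d{dt}\ln(\eta_t\eta_t').$$
Consequently
$$R^{-1}\le\frac{|z_t-z'_t|}{|w-w'|}\le R,\qquad R^2=\frac{\operatorname{Im}w\,\operatorname{Im}w'}{\eta_t\eta'_t}. \tag{14}$$

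Suppose that $iLg$ is good. Its characteristic moves by at most $5T$, and $|m|\le5$ at its endpoint. Hence $|m(iLg)|\le C$. Comparing it with the characteristic from $w=\omega(z)$, Eq. (14) gives $|w-iLg|^2\le Cg^2\operatorname{Im}w$. Thus $|w|\le Cg^2$.

Take a grid of mesh $g^{-10}$ in $\{|w|\le Cg^2,\ \operatorname{Im}w\ge\eta\}$. With the stated probability, $iLg$ and all grid points are good. Let $w'$ be the grid point nearest to $w=\omega(z)$. By (14), $|z_t-z_t'|\le Cg^{-8}$ until $z'_t$ is stopped, so it is not stopped before time $T$. Goodness and the inequality $\operatorname{Im}w'\ge\int_0^T\operatorname{Im}m_t(z_t')\,dt$ give $\operatorname{Im}m_t(z'_t)\le Cg$. Therefore $|m_t(z_t)-m_t(z_t')|\le Cg^{-7}\le\epsilon/4$.

We conclude that $|m_t(z_t)-m_0(w)|\le\epsilon$ for all $t\le T$. This bound and its time integral give (13). ∎

**Lemma 7.** *Fix $r\in(0,1)$. Let $\epsilon\le\epsilon_0(r,L)$ and $1\le\eta\le\epsilon g$. On the event of Lemma 6, all $z$ with $|z|\le\epsilon g$ and $\operatorname{Im}z\ge\eta$ satisfy*
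$$|m(z)-m_*|\le C\epsilon\quad\text{if }\rho\ge2r,\qquad\qquad\operatorname{Im}m(z)\le3\pi r\quad\text{if }\rho<2r .$$

*Proof.* By (13), $|\Theta(\omega(z))|\le2\epsilon g$ and $Tm(z)=\omega(z)+O(\epsilon g)$. By Lemma 4(ii), each $z$ satisfies either $\operatorname{Im}\omega(z)<rg$ or $|\omega(z)-w_*|\le C\epsilon g$. This settles the case $\rho<2r$.

If $\rho\ge2r$, the two alternatives place $\omega(z)$ in sets at a positive distance from each other. At $z=i\epsilon g$, Eqs. (13) and (8) give $TS(\omega(z))<1$, so the second alternative holds there by Lemma 4(ii). By continuity it holds in the whole connected region. ∎

We shall combine this with the continuity theorem for Poisson integrals. Suppose that $\rho$ is bounded and that $\operatorname{Im}m(\ell\zeta)-\pi\rho\to0$ for every $\zeta$ in the upper half-plane. Then
$$\frac1\ell\sum_i\varphi(x_i/\ell)-\rho\int\varphi\to0 \tag{15}$$
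for every bounded, piecewise continuous $\varphi$ that is $o(u^{-2})$ at infinity. The same implication holds for convergence in probability.

## 5 The tails of $s_n$

*Proof of Theorem 2.* Since $\sqrt g\ll n\ll g$, we can choose $\epsilon\to0$ and $\eta$ such that $\eta\ll n\ll\epsilon g$ and $\epsilon\eta\gg\sqrt g$. The exceptional event of Lemma 6 then has probability smaller than $e^{-Cg}$ for every $C$.

Outside this event Lemma 7 applies for every fixed $r$, so (15) holds with $\ell=n$. For each fixed interval $I$, the interval $nI$ thus contains $n(\rho|I|+o(1))$ levels. If $\rho$ stays away from zero, this gives $s_n/n=1/\rho+o(1)$. If $\rho\to0$, it gives $s_n/n\to\infty$. Passing to subsequences, we obtain $n/s_n=\rho+o(1)$ uniformly for $V\in\mathcal A$. The theorem follows from Lemma 5 and the continuity of $J$. ∎

## 6 The force on a level

For $s\lesssim\sqrt g$, large deviations of $W$ compete with those of $V$. To treat them we use the joint density of the levels at fixed $V$. It is proportional to
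$$\prod_{i<j}|x_i-x_j|^\beta\exp\Big[-\frac\beta{4T}\sum_ix_i^2+\mathcal L(x)\Big],\qquad \mathcal L(x)=\ln\int e^{\frac\beta{2T}\operatorname{Tr}VU\operatorname{diag}(x)U^*}dU,$$
where $dU$ is Haar measure on the orthogonal or unitary group. Define
$$G_i=\frac2\beta\,\partial_i\mathcal L,\qquad F_i=\frac{x_i}T-G_i .$$
Thus $-\beta F_i/2$ is the force on level $i$ in addition to the logarithmic repulsion.

We use only two properties of $\mathcal L$: it is symmetric, and it is convex by Hölder's inequality. Apply the monotonicity of $\nabla\mathcal L$ to $x$ and to $x$ with two coordinates exchanged. This gives
$$(x_i-x_j)(G_i-G_j)\ge0 . \tag{16}$$

Let $\phi$ be an increasing $C^1$ map on an open set $\mathcal U\subset\mathbb R$, with $\phi'>0$. Write $\xi_i=\phi(x_i)-x_i$ and $\phi_{ij}=(\phi(x_i)-\phi(x_j))/(x_i-x_j)$, with $\phi_{ii}=\phi'(x_i)$. We change variables and bound $\mathcal L$ below by its tangent plane at $x$. The result is
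$$\mathbb E_V\big[e^{\mathcal J};\ \text{all }x_i\in\mathcal U\big]\le\mathbb P_V\big(\text{all }x_i\in\phi(\mathcal U)\big)\le1, \tag{17}$$
where
$$\mathcal J=\frac\beta2\sum_{i,j}\ln\phi_{ij}+\Big(1-\frac\beta2\Big)\sum_i\ln\phi_{ii}-\frac\beta2\sum_i\xi_iF_i-\frac\beta{4T}\sum_i\xi_i^2 .$$

The first consequence is a loop equation with exponential error bounds.

**Lemma 8.** *Let $\eta=\operatorname{Im}z\le T$ and $1/\eta\le\kappa\le1/2$. With $\mathbb P_V$-probability at least $1-4e^{-\kappa^2\eta^2}$,*
$$\Big|m(z)^2+\sum_i\frac{F_i}{x_i-z}\Big|\le C\kappa\,(1+|m(z)|^2).$$

*Proof.* Denote the expression inside the modulus by $\Lambda$. Take $\phi(x)=x+\kappa\eta^2\operatorname{Re}\frac{\upsilon}{x-z}$ with $\upsilon\in\{\pm1,\pm i\}$. Then
$$\phi_{ij}=1+q_{ij},\qquad q_{ij}=-\kappa\eta^2\operatorname{Re}\frac\upsilon{(x_i-z)(x_j-z)},\qquad|q_{ij}|\le\tfrac12 .$$
We have $\sum q_{ij}^2\le\kappa^2\eta^2|m|^2$, $\sum|q_{ii}|\le\kappa\eta|m|$ and $\sum\xi_i^2\le\kappa^2\eta^3|m|$. Since $\ln(1+q)\ge q-q^2$ for $|q|\le\frac12$,
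$$\mathcal J\ge-\tfrac\beta2\kappa\eta^2\operatorname{Re}(\upsilon\Lambda)-C\kappa^2\eta^2(1+|m|^2).$$
By (17), $\mathcal J\le\kappa^2\eta^2$ except with probability $e^{-\kappa^2\eta^2}$. Combining the four values of $\upsilon$ proves the lemma. ∎

In the rest of this section we fix $r\in(0,1)$ and assume
$$V\in\mathcal A,\qquad\rho\ge2r,\qquad1\ll s=O(\sqrt g). \tag{18}$$
Set $\eta=g^{4/5}$ and $\epsilon=g^{-1/6}$. Let $\mathcal G$ be the event on which the following conclusions hold:

1. Lemma 7, with precision $\epsilon$ and minimal height $g^{3/4}$;
2. Lemma 7, with precision $\epsilon_0$ and minimal height $s\ln g$;
3. Lemma 8, at $z=i\eta$ and $z=2i\eta$, with $\kappa=\epsilon$.

Then $\mathbb P_V(\mathcal G^c)\le e^{-Cs^2}$ for every fixed $C$ and large $N$. By item 1 and (15), each of the intervals $\pm[\eta,2\eta]$ contains at least $c\eta$ levels. By item 2, $\operatorname{Im}m(i\ell)\le C$ for $s\ln g\le\ell\le\eta$, so $[-\ell,\ell]$ contains at most $C\ell$ levels. It follows that
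$$\sum_{|x_i|\le\eta}\frac1{s+|x_i|}\le C\ln g,\qquad\sum_i\frac{s^2}{s^2+x_i^2}\le Cs\ln g . \tag{19}$$

**Lemma 9.** *Suppose that $|f(x)|\le C/(s+|x|)$, and that $|f(x)-x^{-1}-bx^{-2}|\le C\eta^2/|x|^3$ for $|x|>\eta$, where $|b|\le Cs$. Then, uniformly on $\mathcal G$,*
$$\sum_iF_if(x_i)=-2\operatorname{Re}m_*\sum_if(x_i)+|m_*|^2+o(1).$$

*Proof.* For $z=i\eta$ and $z=2i\eta$, items 1 and 3 give
$$\sum_i\frac1{x_i-z}=m_*+O(\epsilon),\qquad\sum_i\frac{F_i}{x_i-z}=-m_*^2+O(\epsilon). \tag{20}$$
We use (16) to turn these averaged statements into pointwise ones.

By (16) there is a number $F$ such that $(G_i+F)\,x_i\ge0$ for all $i$. The function
$$\chi(x)=\operatorname{Re}\Big(\frac1{x-i\eta}-\frac1{x-2i\eta}\Big)=\frac{3\eta^2x}{(x^2+\eta^2)(x^2+4\eta^2)}$$
also has the sign of $x$. By (20), both $\sum\chi(x_i)$ and $\sum\chi(x_i)F_i$ are $O(\epsilon)$. In addition, $0\le\sum\chi(x_i)x_i/T\le C\eta/T\le\epsilon$. With $\epsilon'=\epsilon(1+|F|)$ we obtain
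$$\sum_i|\chi(x_i)|\,|G_i+F|=\sum_i\chi(x_i)\Big(\frac{x_i}T-F_i+F\Big)\le C\epsilon' .$$

On $\pm[\eta,2\eta]$ we have $|\chi|\ge c/\eta$. Each of these two intervals therefore contains a level with $|G_i+F|\le C\epsilon'$. By (16) the same bound holds for all levels between them. Since $F_i-F=x_i/T-(G_i+F)$, we arrive at
$$\max_{|x_i|\le\eta}|F_i-F|+\sum_{|x_i|>\eta}\frac{\eta^2}{|x_i|^3}|F_i-F|\le C\epsilon'. \tag{21}$$

To identify $F$, we use
$$\psi(x)=\operatorname{Im}\Big(\frac1{x-i\eta}-\frac{1/2}{x-2i\eta}\Big)=\frac{3\eta^3}{(x^2+\eta^2)(x^2+4\eta^2)} .$$
By (20), $\sum\psi(x_i)=\frac12\operatorname{Im}m_*+O(\epsilon)$ and $\sum\psi(x_i)F_i=-\operatorname{Re}m_*\operatorname{Im}m_*+O(\epsilon)$. By (21), $\sum\psi(x_i)|F_i-F|\le C\epsilon'$. Since $\operatorname{Im}m_*\ge2\pi r$, it follows that $F=-2\operatorname{Re}m_*+O(\epsilon)$. So (21) remains true with $F_i-F$ replaced by $\tilde F_i=F_i+2\operatorname{Re}m_*$ and with $\epsilon'$ replaced by $\epsilon$.

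Finally, (20) gives $\sum\tilde F_i/(x_i-i\eta)=|m_*|^2+O(\epsilon)$. The remainder
$$f(x)-\operatorname{Re}\frac1{x-i\eta}-\frac b\eta\operatorname{Im}\frac1{x-i\eta}$$
is $O(1/(s+|x|))$ for $|x|\le\eta$ and $O(\eta^2/|x|^3)$ for $|x|>\eta$. By (19) and (21), its sum against $\tilde F_i$ is $O(\epsilon\ln g)=o(1)$. ∎

## 7 $Q(s)$ at $s\lesssim\sqrt g$

**Proposition 10.** *Uniformly under the conditions (18),*
$$\ln\mathbb P_V(s_1\ge s)=-\Big(\frac{\beta\pi^2}{16}\rho^2+o(1)\Big)s^2 .$$

*Proof.* We close or open a gap $[d-a,d+a]$, where $a$ is of order $s$ and $|d|\le s$, by the correspondence
$$d+\frac a2\Big(\frac1\mu+\mu\Big)\ \longleftrightarrow\ d+\frac a2\Big(\frac1\mu-\mu\Big),\qquad0<|\mu|<1. \tag{22}$$
The left side ranges over the complement of the gap, and the right side over $\mathbb R\setminus\{d\}$. This map relates a uniform density to the Coulomb-gas density with a hole that underlies Dyson's argument [10].

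Let $\mu_i$ be the parameter of $x_i$ on whichever side serves as the domain, and put $\Sigma_k=\sum_i\mu_i^k$. From left to right one has $\xi_i=-a\mu_i$ and $\phi_{ij}=(1+\mu_i\mu_j)/(1-\mu_i\mu_j)$. From right to left, $\xi_i$ and $\ln\phi_{ij}$ change sign.

In both cases $f=2\mu/a$ satisfies the hypotheses of Lemma 9, with $b=d$. Also $T^{-1}\sum\xi_i^2=o(s^2)$ by (19). Expanding the logarithm and completing the square in $\Sigma_1$, we find on $\mathcal G$ that
$$\pm\mathcal J=\frac{\beta\pi^2\rho^2a^2}4+\mathcal R+o(s^2), \tag{23}$$
where the upper sign refers to the map from left to right, and
$$\mathcal R=\beta\Big(\Sigma_1-\frac a2\operatorname{Re}m_*\Big)^2+\beta\sum_{k=3,5,\dots}\frac{\Sigma_k^2}k+\Big(1-\frac\beta2\Big)\sum_i\ln\frac{1+\mu_i^2}{1-\mu_i^2}\ \ge0 .$$

*Upper bound.* Fix $\tau\in(0,\frac14)$ and take $a=(1-2\tau)s/2$. If $s_1\ge s$, then $[d-a,d+a]$ is free of levels for one of the finitely many $d\in\tau s\mathbb Z$ with $|d|\le s$. We close this gap. By (17), (23) and $\mathcal R\ge0$, each of these events has probability at most
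$$e^{-\beta\pi^2\rho^2a^2/4+o(s^2)}+\mathbb P_V(\mathcal G^c).$$
Now let $\tau\to0$.

*Lower bound.* Take $a=s/2$. We open a gap, and we must show that $\mathcal R$ is typically small.

Let $|z|\le Cs$ and $\operatorname{Im}z\ge cs$. Apply Lemma 8 with $\kappa=s^{-1/2}$, and Lemma 9 with $f(x)=1/(x-z)$. With probability tending to one,
$$(m(z)-m_*)(m(z)-\bar m_*)=o(1)\,(1+|m(z)|^2).$$
Since $|m(z)-\bar m_*|\ge2\pi r$, this forces $m(z)-m_*\to0$ in probability. Hence (15) holds in probability with $\ell=a$, around any deterministic centre $|d|\le s$.

We choose the centre so as to control the singularity of $\mathcal R$ at $x_i=d$. Put
$$Y(d)=\sum_{|x_i-d|\le\tau a}\ln\frac a{|x_i-d|}.$$
With probability tending to one, $[-2\tau a,2\tau a]$ contains at most $C\tau a$ levels. On that event the average of $Y(d)$ over $|d|\le\tau a$ is at most $Ca\tau\ln(1/\tau)$, with $C$ independent of $\tau$. By Fubini's theorem and Markov's inequality, there is a $d\in[-\tau a,\tau a]$, not depending on $W$, such that $Y(d)\le4Ca\tau\ln(1/\tau)$ with probability at least $\frac12$.

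We now estimate the three terms of $\mathcal R$ for this $d$.

* The function $\mu-\frac a2\operatorname{Re}(x-d-ia)^{-1}$ is odd in $u=(x-d)/a$, bounded, and $O(|u|^{-3})$. By (15), $\Sigma_1=\frac a2\operatorname{Re}m_*+o(a)$.
* The second term equals $\beta\|\sum_i\mathbf u_i\|^2$, where $\mathbf u_i=(\mu_i^k/\sqrt k)_{k=3,5,\dots}\in\ell^2$. The levels with $|x_i-d|>\tau a$ contribute $o(a)$ to each component, by oddness and (15). They contribute $o(a)$ to the norm as well, because for them $|\mu_i|\le1-\tau/2$ and $\sum\mu_i^2=O(a)$. For the other levels $1-\mu_i^2\ge|x_i-d|/a$, so their norms $\|\mathbf u_i\|$ add up to at most $Y(d)$.
* By the same splitting, the third term is at most $2Y(d)+O(a)$.

Thus $\mathcal R\le Ca^2\tau^2\ln^2(1/\tau)+o(a^2)$ with probability at least $\frac14$. A gap $[d-a,d+a]$ contains the origin and so implies $s_1\ge s$. The first inequality in (17) and Eq. (23) give the lower bound as $\tau\to0$. ∎

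*Proof of Theorem 1(a) for $s=O(\sqrt g)$.* We may assume that $s^2/g\to X<\infty$. If $X=0$, Lemma 5 shows that the event $|\rho-1|>\tau$ has probability at most $e^{-cg}$. This is negligible, and Proposition 10 gives the claim.

Let $X>0$. Lemma 5 and Proposition 10 give $Q(s)\ge\exp[-g(J(a)+\beta\pi^2Xa^2/16+o(1))]$ for every $a\in(0,1]$. This is the required lower bound, since $J$ is continuous at $0$.

For the upper bound we split the range of $\rho$. The event $\rho<2r$ has rate at least $J(2r)$, which tends to $1\ge\Phi(X)$ as $r\to0$. The event $\rho\ge1$ contributes with rate at least $\beta\pi^2X/16\ge\Phi(X)$. We divide $[2r,1]$ into finitely many short intervals $[a,a']$. Each contributes with rate at least $J(a')+\beta\pi^2Xa^2/16$. Refining the division completes the proof. ∎

## 8 $Q(s)$ at $s\gg\sqrt g$

To construct gaps of width comparable to a mini-band, we use real characteristics as barriers that no level crosses.

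**Lemma 11.** *Fix $\tau\in(0,1)$. Let $w$ be real, with $TS(w)\le1-\tau$ and $|v_j-w|\ge\tau g$ for all $j$. With $\mathbb P_V$-probability $1-o(1)$, uniformly in $V$ and $w$, the characteristic from $w$ meets no level up to time $T$ and ends at $\Theta(w)+o(g)$.*

*Proof.* Initially $A_4\le Cg^{-3}$. Stop when $A_4$ reaches $g^{-5/2}$ or $A_2$ reaches $2/(\tau T)$. Until then $A_3^2\le A_2A_4$ and $A_6\le A_4^{3/2}\le g^{-5/4}A_4$. By (12), the drift of $A_4$ is at most $CA_4/g$. The stopped expectation of $A_4$ therefore stays below $Cg^{-3}$, and the first threshold is reached with probability $O(g^{-1/2})$.

For $A_2$, the drift other than $A_2^2$ integrates to $O(g^{-3/2})$, and the quadratic variation is $O(g^{-11/4})$. With probability $1-o(1)$ we thus have
$$A_2(t)\le\frac{1-3\tau/4}T+\int_0^tA_2^2\,dt'$$
up to the stopping time. Comparison with the equation $\dot A=A^2$ gives $A_2\le4/(3\tau T)$, so the second threshold is not reached either.

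Finally, $A_1$ has total drift $O(g^{-3/4})$ and quadratic variation $O(g^{-3/2})$. Hence $\dot z_t=-m_0(w)+o(1)$ throughout. ∎

*Proof of Theorem 1(b).* Since $Q$ is monotone and $\Psi$ is continuous, we may take $s=yg$.

*Lower bound.* Let $y'>y$, and tilt by the function $\tilde f_{b,\theta}$ that is optimal for $\Psi(y')$. The limit $\vartheta$ in (10) is odd, and $\vartheta(b)=y'/2$ by (7). Its derivative decreases on $[0,b)$. So there is a $b_1\in(0,b)$ with
$$\vartheta'(b_1)>0,\qquad\vartheta(b_1)>y/2 . \tag{24}$$
On the real axis $\Theta'=1-TS$. With tilted probability tending to one, Lemma 11 therefore applies to $w=\pm b_1g$, and the two characteristics end at $\pm(\vartheta(b_1)+o(1))g$. No level lies between them initially, and none can enter. Hence $s_1\ge yg$. By (11), $Q(yg)\ge e^{-g(\Psi(y')+o(1))}$. Let $y'\downarrow y$.

*Upper bound.* Fix $\tau\in(0,y/4)$ and take $L\ge2y$. We work on $\mathcal A$ and on the event of Lemma 6 with $\eta=g^{3/4}$ and $\epsilon=g^{-1/6}$, whose complement is negligible.

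If $s_1\ge yg$, some open subinterval of $[-y,y]$ of length $y$ contains no point $x_i/g$. Let $I$ be the concentric closed interval of length $y-\tau$, and put
$$\Omega(\zeta)=\zeta+m(g\zeta)/\pi .$$
Since $|m(iLg)|\le C$, this function is analytic and bounded by a constant in the $\tau/4$-neighbourhood of $I$. On $I$ it is real, with $\Omega'\ge1$.

Let $h>0$ be small and fixed, and let $t\in\Omega(I)$. The point $\zeta=\Omega^{-1}(t+ih)$ is then well defined, and $\operatorname{Im}\zeta=h(\Omega^{-1})'(t)+O(h^2)\ge ch$. By (13), $\omega(g\zeta)=g(t+ih)+o(g)$. Using (8) and (13), we get
$$TS(g(t+ih))=1-\frac{\operatorname{Im}\zeta}h+o(1)=1-(\Omega^{-1})'(t)+O(h)+o(1).$$

We integrate this over $\Omega(I)$ and then move the endpoints inwards to the lattice $\tau\mathbb Z$. For small $h$ we obtain an interval $[u_0-b,u_0+b]$ with $2b\ge y-3\tau$ and
$$\int_{u_0-b}^{u_0+b}TS(g(t+ih))\,dt\le2b-(y-4\tau). \tag{25}$$
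The pair $(u_0,b)$ belongs to a finite set that does not depend on $N$ or $h$.

Condition (25) involves only the bare levels. For $\theta>0$ it reads
$$\sum_jf_h(v_j/g-u_0)\le\pi g\theta\Big(1-\frac{y-4\tau}{2b}\Big),\qquad f_h(u)=\frac\theta{2b}\int_{-b}^b\frac{dt}{(u-t)^2+h^2}.$$
By (9) and Markov's inequality, its rate is at least $Z[f_h]-\pi\theta(1-\frac{y-4\tau}{2b})$. As $h\downarrow0$, the function $f_h$ increases to $\tilde f_{b,\theta}$. For each of the finitely many $b$ we choose the optimal $\theta$, and then we take $h$ small. By (6), all these rates are at least $\Psi(y-4\tau)-\tau$. Let $\tau\to0$. ∎

*End of the proof of Theorem 1(a).* Let $\sqrt g\ll s\ll g$. For each fixed $y>0$ and large $N$,
$$Q(yg)\le Q(s)\le Q\big(\sqrt{X_cg}\big).$$
The rates of the outer terms are $\Psi(y)$ and $\Phi(X_c)=1$. Since $\Psi(0+)=1$, the claim follows. A general sequence $1\ll s\ll g$ is treated by passing to subsequences. ∎

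## 9 The largest spacing near the localization transition

*Proof of Corollary 3.* Cover the window $|E|\le1/\ln N$ by a grid of mesh at most $\delta$ that includes its endpoints. If $M\ge s\ge2$, then $s_1\ge s$ at one of these $O(N)$ energies. Theorem 1 holds along every sequence $E(N)\to0$, and hence uniformly on the grid. A union bound proves the claim for $\alpha>1$. For $\alpha<1$ it gives $\mathbb P(M\ge yg)\to0$ whenever $\alpha\Psi(y)>1$.

It remains to find a gap of width $yg$ when $y<y'$ and $\alpha\Psi(y')<1$. Take $E=0$, and let $b,b_1,\vartheta$ be as in (24). Choose $N^{1-o(1)}$ centres $w_l$, spaced by $3g^2$, in the middle half of the rescaled window. Fix a small $\tau>0$. Let $\mathcal B_l$ be the event that no $v_j$ lies within $bg$ of $w_l$ and that
$$T\sum_{|v_j-w_l|\le g^2}(v_j-w_l-g\zeta)^{-2}\le1-\vartheta'(\zeta)+\tau\qquad\text{for all }\zeta\in[-b_1,b_1] .$$

The binomial law with parameters $N,q$ is within total variation distance $q$ of the Poisson law with the same mean [15]. At a cost $O(1/\ln N)$ we may therefore replace the bare levels in the window by a Poisson process. The events $\mathcal B_l$ are then independent. The tilting argument of Section 3 applies equally to this process and gives $\mathbb P(\mathcal B_l)\ge N^{-\alpha\Psi(y')-o(1)}$. So some $\mathcal B_l$ occurs with probability tending to one.

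By Bernstein's inequality, $\operatorname{Im}m_0(w_l+ig^2)\le C$ for all $l$, except with probability $O(Ne^{-cg^2})=o(1)$. The levels omitted from the sum then contribute only $O(1/g)$. Take the first $l$ for which $\mathcal B_l$ occurs, and apply Lemma 11 to $w_l\pm b_1g$. It produces a gap of width at least $g(2\vartheta(b_1)-2b_1\tau-o(1))$, which exceeds $yg$ for small $\tau$. This gap lies inside the window, because $|\Theta(w)-w|\le\sqrt{TN}$ whenever $TS(w)\le1$. ∎

## 10 Conclusions and Discussion

The tail of the spacing distribution in the NEE phase has two characteristic scales. Dyson's law ends at the energy $\sqrt{\delta\Gamma}$, which up to a logarithm is the Thouless energy in the convention of Refs. [5,8]. The Poisson tail begins to develop only at $\Gamma$. Between these scales the probability is $e^{-\Gamma/\delta}$ to leading exponential order, in both symmetry classes. Its height determines the fractal dimension $D=2-\gamma$ from eigenvalues alone, since $\ln(-\ln Q)/\ln N\to D$ on the plateau.

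The value of the plateau has a short interpretation. The local density vanishes when $\sum_jv_j^{-2}\le1/T$, with the $v_j$ measured from a suitable point. For a Poisson process of unit intensity this sum has a Lévy distribution, and the event has probability $\operatorname{erfc}\sqrt g=e^{-g(1+o(1))}$. Reducing the sum by a further small fraction opens a gap of width proportional to $\Gamma$. At $s^2=X_cg$ this mechanism takes over discontinuously, as the minimizer in (4) jumps from a positive value to zero.

Theorem 2 supports the link between the asymmetry of $P(s,n)$ and the mini-bands proposed in Ref. [8]. For $\sqrt g\ll n\ll g$ all $n$ spacings stretch or shrink together, following the single random number $\rho$. The rate depends only on $s/n$, which is a super-Poisson scaling. In this range, however, the right tail is not exponential in $s$, because its rate saturates at $g$.

We have not determined pre-exponential factors, and we reach the regime $s\gg g$ only through the limit $\Psi(y)/y\to1$. The tails of $s_n$ for $1<n\lesssim\sqrt g$, and a lower bound on $M$ for $\alpha>1$, are also not treated. Gaussian hopping is essential to our proofs. With broadly distributed hopping there may be cheaper ways to open a gap.
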